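# A Predictor-Corrector Algorithm for Locating Weighted Centers with Doubly Logarithmic Dependence on the Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and El-Bakry gave a predictor-corrector algorithm that converges R-superlinearly to a weighted center of the solution set of a linear program. We bound the work needed to locate this center for arbitrary positive weights. Suppose that the program has $n$ variables and a strictly feasible primal-dual pair, and let $\kappa$ be the ratio of the largest weight to the smallest. Our algorithm solves $O(n^2\log\log 4\kappa)$ auxiliary linear programs of dimension $O(n)$. It then holds an optimal solution from which Newton's method converges Q-quadratically to the center, with absolute constants. With a recently announced strongly polynomial algorithm for linear programming as the subroutine, the center is found to componentwise relative error $\varepsilon$ in $\mathrm{poly}(n)\log\log 4\kappa+O(n^3\log\log(1/\varepsilon))$ exact real operations, independently of the data of the program. For deterministic algorithms that use the four arithmetic operations and comparisons, both doubly logarithmic terms are necessary.

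**Keywords:** Predictor-corrector algorithm, weighted center of the solution set, data-independent complexity.

**Abbreviated Title:** Locating Weighted Centers

## 1 Introduction

When a linear program has many optimal solutions, one often wants a solution lying well inside the solution set, with some variables given priority over others. Weighted analytic centers provide such solutions. Strong priorities require weights of very different sizes, and this is the case in which the known algorithms slow down. Our objective is to determine how the cost of locating a center depends on the weights, by means of a bound that involves no other numerical data.

We consider the pair of problems

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+z=c,\ z\ge 0\},\tag{1}$$

where $A\in\mathbf R^{m\times n}$ has rank $m$ and $n\ge2$. Since $z$ determines $y$, we work with pairs $p=(x,z)$. Let $\mathcal F$ be the set of feasible pairs and $\mathcal F_+$ the set of positive feasible pairs. We assume throughout that $\mathcal F_+\neq\emptyset$, but no point of it need be known.

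The set $\mathcal S$ of optimal pairs is then a nonempty polytope. There is a partition $(B,N)$ of $\{1,\dots,n\}$ such that $x_N=0$ and $z_B=0$ on $\mathcal S$, while $(x_B,z_N)>0$ on its relative interior. For $w>0$, the $w$-center is the unique maximizer over $\mathcal S$ of

$$\psi^w(x,z)=\prod_{i\in B}x_i^{w_i}\prod_{i\in N}z_i^{w_i}.\tag{2}$$

For every $v>0$ there is exactly one $p(v)\in\mathcal F_+$ with $x_iz_i=v_i$ for all $i$. The points $p(\mu w)$, $\mu>0$, form the $w$-central path, which tends to the $w$-center as $\mu\to0$ (Refs. 2, 3). Only the ratios of the weights matter, so we normalize $\max(w)=1$ and put

$$\kappa=1/\min(w),\qquad \Lambda=\log_2(2+\log_n\kappa)\le\log_2\log_2 4\kappa.\tag{3}$$

Zhang and El-Bakry (Ref. 1) start near the $w$-central path and converge to the $w$-center with any prescribed R-order in $(1,2)$. They reduce the duality gap from $2^{O(L)}$ to $2^{-L}$ in $O(\sqrt nL)$ iterations, provided that the smallest weight is at least a constant times the average weight. This count concerns the gap rather than the distance to the center. Gonzaga and Tapia (Ref. 4) later showed that the unmodified Mizuno-Todd-Ye algorithm converges to the unweighted center, and Potra (Ref. 5) studied Q-superlinear convergence of interior-point iterates.

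For the weighted center of a polytope, Freund (Ref. 6) gave a superlinearly convergent method. The scaling method of Atkinson and Vaidya (Ref. 7) takes $O(\sqrt n\log W)$ iterations for integer weights at most $W$. Target-following methods (Ref. 8) also depend logarithmically on the spread of the weights.

Bounds that depend only on $A$ are known for linear programming (Ref. 9) and for separable convex quadratic programming (Refs. 10, 11). A strongly polynomial algorithm for general linear programming was recently announced in (Ref. 12) and accelerated in (Ref. 13). Combining it with weight scaling locates the $w$-center to fixed relative accuracy in $\mathrm{poly}(n)\log 2\kappa$ operations. This is the best data-independent bound that we can extract from earlier work.

We replace $\log\kappa$ by $\log\log\kappa$ and show that this order is optimal. Our algorithm takes $O(n\Lambda)$ predictor-corrector iterations, in which it solves $O(n^2\Lambda)$ linear programs, and afterwards converges Q-quadratically. The same holds for any prescribed point of the $w$-central path. These counts are valid for any exact linear programming subroutine; (Ref. 13) is used only to convert them into operation counts. An *operation* is an exact addition, subtraction, multiplication, division or comparison of real numbers. We make no claim about bit lengths.

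Section 2 collects the tools. Section 3 presents the algorithm. Section 4 proves the upper and lower bounds, and Section 5 contains concluding remarks. The norm $\|\cdot\|$ is Euclidean. Products, quotients and square roots of vectors are taken componentwise.

## 2 Targets and Newton Steps

We use a slightly more flexible form of (1). Given a subspace $V\subset\mathbf R^n$ and vectors $a,c$, let

$$\mathcal F=\{(x,z)\ge0: x\in a+V,\ z\in c+V^\perp\},$$

and assume $\mathcal F_+\ne\emptyset$. Problem (1) corresponds to $V=\ker A$ and $Aa=b$. The *target problem* is to approximate $p^*=(x^*,z^*)=p(w)$. In Section 4 we reduce the computation of the $w$-center to a target problem.

Any two points of $\mathcal F$ satisfy $(x-x')^T(z-z')=0$, that is,

$$x^Tz'+z^Tx'=x^Tz+x'^Tz'.\tag{4}$$

Also $x^Tz=c^Tx+a^Tz-a^Tc$ on $\mathcal F$, so the duality gap is affine there. Taking $p'\in\mathcal F_+$ in (4) shows that its sublevel sets in $\mathcal F$ are bounded.

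For operation counts we use the following result, which is Theorem 1 of the preprint (Ref. 13).

**Lemma 2.1 (Li-Tang-Fang)** *There is a deterministic algorithm that, given a linear program with real data, $r$ variables and $s\ge1$ inequalities, finds an optimal solution or certifies infeasibility or unboundedness in $O(rs^2+s^{50})$ operations.*

Let $\phi(r)=r-1-\ln r$. Elementary calculus gives

$$\phi(r)\ge(\sqrt r-1)^2\quad(r>0),\qquad \tfrac13(r-1)^2\le\phi(r)\le(r-1)^2\quad(|r-1|\le\tfrac12).\tag{5}$$

Moreover, $\phi(r)\le1/100$ implies $|r-1|\le1/4$. For $v>0$ and $p\in\mathcal F_+$ define

$$\Phi_v(p)=\sum_i v_i\,\phi\Big(\frac{x_iz_i}{v_i}\Big)=\sum_i v_i\Big[\phi\Big(\frac{x_i}{x_i(v)}\Big)+\phi\Big(\frac{z_i}{z_i(v)}\Big)\Big].\tag{6}$$

The second equality follows from (4) with $p'=p(v)$.

In the spirit of (Refs. 7, 8), we approach $w$ through a family of targets. For $0<t\le1$ let

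$$v_i(t)=\max(w_i,t),\qquad \mathcal N(t)=\{p\in\mathcal F_+:\Phi_{v(t)}(p)\le t/100\}.\tag{7}$$

If $t\le\min(w)$, then $v(t)=w$ and $p^*\in\mathcal N(t)$. Every $p\in\mathcal N(t)$ satisfies

$$\tfrac34v(t)\le xz\le\tfrac54v(t),\qquad \big\|\sqrt{xz}-\sqrt{v(t)}\big\|\le\sqrt t/10.\tag{8}$$

Let $K$ be the least power of two with $K\ge36n$, and put $\Gamma=K^6$. A *Newton step* for $\Phi_v$ is taken within $(a+V)\times(c+V^\perp)$. It requires one linear system and costs $O(n^3)$ operations.

**Lemma 2.2** *(i) From $p\in\mathcal F_+$, a point of $\mathcal N(t)$ can be found in $O(1+\Phi_{v(t)}(p)/t)$ Newton steps.*

*(ii) From a point of $\mathcal N(t)$, a point of $\mathcal N(t/\Gamma)$ can be found in $O(n\log n)$ Newton steps.*

**Proof:** (i) The function $f=\Phi_{v(t)}/t$ is an affine function minus a combination of the logarithms of the coordinates, with coefficients at least one. Hence it is self-concordant, and its minimum is zero. Let $h$ be the Newton direction and $\nu^2=h^T\nabla^2f(p)h$. We use two standard facts (Ref. 14, Section 4.1). If $\theta\ge0$ and $\theta\nu<1$, then $p+\theta h\in\mathcal F_+$ and

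$$f(p+\theta h)\le f(p)-\theta\nu^2+\phi(1-\theta\nu).$$

If $\nu<1$, then $f(p)\le\phi(1-\nu)$.

Take $\theta=1/(2+\nu^2)$, so that $\theta\le1/2$ and $\theta\nu\le1/2$. As long as $\nu^2>1/100$, (5) shows that $f$ decreases by at least $\theta\nu^2/2\ge1/402$. Once $\nu^2\le1/100$, we have $f(p)\le1/100$.

(ii) Let $p\in\mathcal N(t)$ and replace $t$ by $t/2$. The terms of the first sum in (6) with $w_i\ge t$ do not change. For the other terms, $x_iz_i/v_i(t/2)\in[3/4,5/2]$, and $\phi\le1$ on this interval. Thus $\Phi_{v(t/2)}(p)\le t/100+nt$, and $O(n)$ steps reach $\mathcal N(t/2)$. Repeat this $\log_2\Gamma=O(\log n)$ times. $\square$

The next lemma is a weighted form of the familiar near-monotonicity of the central path [see (Ref. 9)].

**Lemma 2.3** *Let $p,p'\in\mathcal F$ satisfy $\|\sqrt{xz}-\sqrt{x'z'}\|\le2\sqrt{nt}$. If $x_iz_i\ge\frac34v_i(t)$, then*

$$|x_i'/x_i-1|,\ |z_i'/z_i-1|\le35n\sqrt{t/v_i(t)}.\tag{9}$$

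*In particular, suppose that $p\in\mathcal N(t)$, and that $p'=p^*$ or $p'\in\mathcal N(t')$ with $t'\le t$. Then (9) holds for all $i$, and $p'\le Kp$.*

**Proof:** Let $\rho=\|\sqrt{xz}-\sqrt{x'z'}\|$. Expanding the squares and using (4) gives $\|\sqrt{x'z}-\sqrt{xz'}\|=\rho$. Put $\alpha=\sqrt{x_i'/x_i}$ and $\beta=\sqrt{z_i'/z_i}$. Then both $|\alpha-\beta|$ and $|\alpha\beta-1|$ are at most $\rho/\sqrt{x_iz_i}$. Since $\sqrt{\alpha\beta}$ lies between $\alpha$ and $\beta$,

$$|\alpha-1|\le|\alpha-\beta|+|\alpha\beta-1|\le\frac{2\rho}{\sqrt{x_iz_i}}\le5\sqrt{nt/v_i(t)}\le5\sqrt n.$$

Hence $|\alpha^2-1|\le7\sqrt n\,|\alpha-1|$, which gives (9) for $x_i$. The argument for $z_i$ is the same.

For the last assertion, (8) and $\|\sqrt{v(t)}-\sqrt{v(t')}\|\le\sqrt{nt}$ give $\rho\le2\sqrt{nt}$. The case $p'=p^*$ is included by taking $t'$ small. Finally, $1+35n\le K$. $\square$

## 3 Predictor-Corrector Algorithm

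Repeated use of Lemma 2.2(ii) would take about $\log_\Gamma\kappa$ iterations to bring $t$ from $1$ to $\min(w)$. In this section we construct steps that divide $t$ by $\Gamma^d$ at a cost independent of $d$. The predictor finds a point with suitable products $x_iz_i$, possibly on the boundary of $\mathcal F$. The corrector turns this point into a member of the new neighborhood. We describe the corrector first.

To avoid square roots, let $\sigma_i$ be the power of two with $\sqrt{w_i}\le\sigma_i<2\sqrt{w_i}$. Repeated squaring and binary search find it in $O(\Lambda+\log n)$ operations. The values of $t$ in this section are integer powers of $\Gamma$, so $\sqrt t$ is a power of $K^3$ and can be updated along with $t$. Put $\delta_i(t)=\sqrt t/\sigma_i$. Then

$$\tfrac12\sqrt{t/w_i}\le\delta_i(t)\le\sqrt{t/w_i}.\tag{10}$$

Let $H(t)=\{i:w_i>t\}$ and

$$G_t(p)=\sum_{i\in H(t)}w_i\,\phi(x_iz_i/w_i)+\sum_{i\notin H(t)}x_iz_i.$$

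We call $\hat p\in\mathcal F$ a *$t$-estimate* if $\hat x_i\hat z_i\ge\frac34w_i$ for all $i\in H(t)$ and $G_t(\hat p)\le t$. Since $H(1)=\emptyset$, any pair with zero duality gap is a $1$-estimate.

The corrector averages coordinate maximizers. The relation between such maxima and the ordinary central path underlies the max central path of (Ref. 15).

**Lemma 3.1** *From a $t$-estimate, a point of $\mathcal N(t)$ can be found by solving $2n$ linear programs and taking $O(n\log n)$ Newton steps.*

**Proof:** Let $\hat p$ be the estimate and $H=H(t)$. The function

$$g(p)=x^Tz-\hat x^T\hat z-\sum_{i\in H}w_i\big(x_i/\hat x_i+z_i/\hat z_i-2\big)$$

is affine on $\mathcal F$. Direct substitution gives

$$G_t(p)=G_t(\hat p)+g(p)+\sum_{i\in H}w_i\big[\phi(x_i/\hat x_i)+\phi(z_i/\hat z_i)\big].\tag{11}$$

Let $\mathcal R$ be the polyhedron of all $p\in\mathcal F$ such that

$$g(p)\le nt,\qquad |x_i/\hat x_i-1|,\ |z_i/\hat z_i-1|\le\delta_i(t)/2\quad(i\in H).$$

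It contains $\hat p$, and it is bounded because the duality gap is bounded on it. By (5), (10) and (11), $G_t\le t+nt+nt/2\le3nt$ on $\mathcal R$. Maximize each of the $2n$ coordinates over $\mathcal R$, and let $\bar p\in\mathcal R$ be the average of the maximizers.

We compare $\bar p$ with $p'=p(v(t))$. By (11), $g(p')\le G_t(p')\le nt$. By (5) and the triangle inequality,

$$\big\|\sqrt{\hat x\hat z}-\sqrt{v(t)}\big\|\le\sqrt{G_t(\hat p)}+\sqrt{nt}\le2\sqrt{nt}.$$

Lemma 2.3 and (10) therefore bound $|x_i'/\hat x_i-1|$ and $|z_i'/\hat z_i-1|$ by $2K\delta_i(t)$ for $i\in H$. It follows that $\hat p+(p'-\hat p)/(4K)\in\mathcal R$. This point is at least $p'/(4K)$ in every coordinate, so

$$\bar p\ge p'/(8nK)>0.$$

For $i\notin H$ we obtain $\bar x_i\bar z_i\ge t/(8nK)^2$, and hence $t\,\phi(\bar x_i\bar z_i/t)\le\bar x_i\bar z_i+2t\ln(8nK)$. Consequently,

$$\Phi_{v(t)}(\bar p)\le G_t(\bar p)+2nt\ln(8nK)=O(tn\log n).$$

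Lemma 2.2(i) completes the proof. $\square$

We turn to the predictor. Let $p\in\mathcal N(t)$, and suppose that exactly one coordinate of each pair $(x_i,z_i)$ has been *marked*. The marked coordinate is the one that we expect to become small. Let $d\ge2$ be an integer and put $\lambda=\Gamma^{-d-1}$. A *trial of length $d$* first checks that

$$\text{no weight }w_i\text{ lies in the interval }(\lambda t,\ t/\lambda).\tag{12}$$

If (12) holds, the trial looks for $\hat p\in\mathcal F$ satisfying, for $i\in H(t)$,

$$|\hat x_i/x_i-1|,\ |\hat z_i/z_i-1|\le2K\delta_i(t),\qquad |z_i\hat x_i+x_i\hat z_i-x_iz_i-w_i|\le2K^2t,\tag{13}$$

and, for the coordinates $p_j$ of the pairs with $i\notin H(t)$,

$$\hat p_j\le Kp_j\ \text{ if }j\text{ is unmarked},\qquad \hat p_j\le\lambda p_j\ \text{ if }j\text{ is marked}.\tag{14}$$

This is one linear feasibility problem. The trial *succeeds* if (12) holds and such a $\hat p$ exists.

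Layered and trust-region steps (Refs. 9, 16) also separate the variables to be reduced from the others, and (Ref. 10) tests a guessed support through an auxiliary problem. Here the unmarked coordinates may fall all the way to zero. Part (ii) of the next lemma shows that an infeasible trial gives information about $p^*$.

**Lemma 3.2** *Let $p\in\mathcal N(t)$, and suppose that (12) holds.*

*(i) Every $\hat p\in\mathcal F$ satisfying (13) and (14) is a $t'$-estimate for $t'=\Gamma^{-d}t$.*

*(ii) If there is no such $\hat p$, then $p_j^*>\lambda p_j$ for the marked coordinate $j$ of some pair $i\notin H(t)$.*

**Proof:** We use the identity

$$\hat x_i\hat z_i-w_i=(z_i\hat x_i+x_i\hat z_i-x_iz_i-w_i)+(\hat x_i-x_i)(\hat z_i-z_i).\tag{15}$$

(i) By (12), $H(t')=H(t)$, and $t\le\lambda w_i$ on this set. For $i\in H(t)$, relations (8), (10), (13) and (15) give

$$|\hat x_i\hat z_i-w_i|\le2K^2t+5K^2t\le7K^2\lambda w_i\le w_i/4.$$

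By (5), it follows that

$$w_i\,\phi(\hat x_i\hat z_i/w_i)\le49K^4t^2/w_i\le49K^4\lambda t.$$

For $i\notin H(t)$, (8) and (14) give $\hat x_i\hat z_i\le\frac54K\lambda t$. Therefore $G_{t'}(\hat p)\le49nK^4\lambda t\le\Gamma\lambda t=t'$.

(ii) Substitute $\hat p=p^*$. By Lemma 2.3 and (10), the first inequalities in (13) and the unmarked inequalities in (14) hold. The left side of (15) vanishes, and for $i\in H(t)$, (8) and (9) bound its last term in absolute value by $\frac54K^2t$. Thus all of (13) holds. So $p^*$ must violate a marked inequality. $\square$

We now state the algorithm. In each pair it marks the coordinate that decreased more during the preceding iteration.

**Algorithm 3.1 (Predictor-Corrector for the Target Problem)**

Set $t_0=1$. Minimize the duality gap over $\mathcal F$, and apply Lemma 3.1 to the minimizer to obtain $p^0\in\mathcal N(t_0)$. Set $d_1=1$ and $t_1=1/\Gamma$, and obtain $p^1\in\mathcal N(t_1)$ from Lemma 2.2(ii). For $k=1,2,\dots$, while $t_k>\min(w)$, do

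(1) For each $i$, mark $x_i$ if $x_i^k/x_i^{k-1}\le z_i^k/z_i^{k-1}$. Otherwise mark $z_i$.

(2) At $(p,t)=(p^k,t_k)$, perform trials beginning with length $d=2d_k$. Halve $d$ after each failure. Stop when a trial succeeds or $d$ reaches $1$. Set $d_{k+1}=d$ and $t_{k+1}=\Gamma^{-d}t_k$.

(3) If a trial succeeded, compute $p^{k+1}$ from its point $\hat p$ by Lemma 3.1. Otherwise compute $p^{k+1}$ from $p^k$ by Lemma 2.2(ii).

Lemmas 2.2, 3.1 and 3.2(i) show that $p^k\in\mathcal N(t_k)$ for every $k$. All lengths are powers of two, so the required powers of $\Gamma$ and $\sqrt\Gamma$ can be tabulated by squaring as they are needed.

## 4 Convergence Properties

The main theorem rests on two more lemmas. The first shows that each trial length can fail only $O(n)$ times during the entire run.

**Lemma 4.1** *Algorithm 3.1 stops after $O(n\Lambda)$ iterations and $O(n\Lambda)$ trials.*

**Proof:** Fix a power of two $d\ge2$. A trial of length $d$ occurs at most once in an iteration, and it can occur in iteration $k$ only if

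$$d_k\ge d/2.\tag{16}$$

We count the two kinds of failure separately.

Suppose first that (12) fails in iteration $k$ because of the weight $w_i$. Then $\log_\Gamma t_k$ is within $d+1$ of $\log_\Gamma w_i$. For fixed $i$, these values of $\log_\Gamma t_k$ lie in an interval of length $2d+2\le3d$. By (16), they are at least $d/2$ apart. Hence there are at most $7$ of them, and at most $7n$ failures of this kind.

Suppose next that (12) holds in iteration $k$, but the linear system is infeasible. Charge the failure to a coordinate $j$ supplied by Lemma 3.2(ii). Together with Lemma 2.3, that lemma gives

$$-\tfrac16\le\log_\Gamma(p_j^k/p_j^*)<d+1.\tag{17}$$

The pair $i$ containing $j$ has $w_i\le t_k<t_{k-1}$. Hence, by (8),

$$\frac{x_i^k}{x_i^{k-1}}\cdot\frac{z_i^k}{z_i^{k-1}}\le\frac53\,\Gamma^{-d_k}.$$

The marked coordinate has the smaller of the two ratios. In view of (16),

$$p_j^k\le2\Gamma^{-d/4}p_j^{k-1}.\tag{18}$$

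Now let failures of length $d$ in iterations $k<l$ be charged to the same $j$. Apply (18) in iteration $l$, and then Lemma 2.3. Since $2K\le\Gamma^{1/4}\le\Gamma^{d/8}$,

$$p_j^l\le2\Gamma^{-d/4}p_j^{l-1}\le2K\Gamma^{-d/4}p_j^k\le\Gamma^{-d/8}p_j^k.$$

Thus the quantity in (17) drops by at least $d/8$ between consecutive charges, within an interval of length at most $2d$. Each of the $2n$ coordinates is therefore charged at most $17$ times. Altogether, trials of length $d$ fail at most $41n$ times.

Inside the loop, $\min(w)<t_k$. So (12) forces $\min(w)\le\Gamma^{-d-1}$ in a successful trial, and hence $d_k\le\max(1,\log_\Gamma\kappa)\le2^\Lambda$ for all $k$. At most $\Lambda+1$ different lengths are ever tried, and the total number of failures is at most $41n(\Lambda+1)$.

If iteration $k$ contains $f_k$ failures, then $\log_2d_{k+1}=\log_2d_k+1-f_k$. Summing over the first $M$ iterations gives

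$$M=\log_2d_{M+1}+\sum_{k=1}^Mf_k\le\Lambda+41n(\Lambda+1).$$

Each iteration has at most one successful trial, so the lemma follows. $\square$

For the local analysis, define

$$E(x)=\Big(\sum_i\frac{w_i}{\min(w)}\,(x_i/x_i^*-1)^2\Big)^{1/2},$$

and define $E(z)$ in the same way. Each of these bounds the relative error of every component of its argument.

**Lemma 4.2** *The output $(x,z)$ of Algorithm 3.1 satisfies $E(x)^2+E(z)^2\le1/16$. Whenever $E(x)\le1/4$, a full Newton step for $\Phi_w$ gives $x^+>0$ with $E(x^+)\le2E(x)^2$. The same holds for $z$.*

**Proof:** At termination, $v(t_k)=w$ and $\Phi_w(p)\le\min(w)/100$. Every value of $\phi$ in the second sum of (6) is then at most $1/100$. By (5), $E(x)^2+E(z)^2\le3/100$.

By (6), the Newton step acts on $x$ and $z$ separately. Put $\xi=x/x^*$ and $\xi^+=x^+/x^*$. The Newton equations say that

$$0=\sum_iw_ih_i\Big(1-\frac1{\xi_i}+\frac{\xi_i^+-\xi_i}{\xi_i^2}\Big)=\sum_iw_ih_i\,\frac{(\xi_i-1)^2+(\xi_i^+-1)}{\xi_i^2}$$

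for all $h$ with $x^*h\in V$. Take $h_i=\xi_i^+-1$. The Cauchy-Schwarz inequality gives

$$\sum_iw_i(\xi_i^+-1)^2/\xi_i^2\le\sum_iw_i(\xi_i-1)^4/\xi_i^2.$$

Since $|\xi_i-1|\le E(x)\le1/4$, we obtain $E(x^+)\le\frac53E(x)^2$. In particular $E(x^+)<1$, so $x^+>0$. $\square$

We can now state the main result.

**Theorem 4.1** *Let (1) have real data and a strictly feasible pair. Let $w>0$ with $\max(w)=1$, let $\Lambda$ be given by (3), and let $\mu\ge0$. Denote by $p^\mu$ the $w$-center of $\mathcal S$ if $\mu=0$, and the point $p(\mu w)$ if $\mu>0$. From $A,b,c,w,\mu$ alone, one can compute feasible pairs $p^{(0)},p^{(1)},\dots$ with the same zero pattern as $p^\mu$ such that the following hold.*

*(1) Computing $p^{(0)}$ takes $O(n\Lambda)$ iterations of Algorithm 3.1. In total it requires $O(n^2\Lambda)$ linear programs with $O(n)$ variables and constraints, $O(n^2\Lambda\log n)$ Newton steps, and $O(n^4\Lambda)$ further operations.*

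*(2) Each later pair takes one Newton step, and the sequence converges Q-quadratically to $p^\mu$. Precisely, give each coordinate $j$ the weight $w_j$ of its pair, and put*

$$E_l=\Big(\sum_{j:\,p_j^\mu>0}\frac{w_j}{\min(w)}\big(p_j^{(l)}/p_j^\mu-1\big)^2\Big)^{1/2}.$$

*Then $E_0\le1/4$ and $E_{l+1}\le2E_l^2$ for all $l\ge0$.*

*(3) If the linear programs are solved by Lemma 2.1, then for $0<\varepsilon\le1/4$ a feasible pair $p$ with $|p_j-p_j^\mu|\le\varepsilon p_j^\mu$ for all $j$ is found in*

$$O\big(n^{52}\Lambda+n^3\log\log(1/\varepsilon)\big)$$

*operations.*

*All implied constants are absolute. For $\mu=0$, every $p^{(l)}$ is a strictly complementary optimal pair.*

**Proof:** We first reduce both cases to a target problem. If $\mu>0$, divide $c$ and $z$ by $\mu$. The target becomes $w$, and relative errors are unchanged.

Let $\mu=0$. Maximizing each $x_i$ over $\mathcal S$ determines $(B,N)$ and a point of $\mathcal S$, at the cost of $n$ linear programs. The map $(x,z)\mapsto u=(x_B,z_N)$ identifies $\mathcal S$ with $\{u\in\tilde a+\tilde V:u\ge0\}$. Here $\tilde a$ is the image of the known point, and

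$$\tilde V=\{h\in\mathbf R^n: A_Bh_B=0,\ (0_B,h_N)\in\operatorname{range}(A^T)\}.$$

This polyhedron contains a positive vector. It is bounded, so $\tilde V$ contains no nonzero nonnegative vector. By Stiemke's theorem of the alternative, $\tilde V^\perp$ contains a positive vector. Thus the data $(\tilde V,\tilde a,0)$ satisfy the assumption of Section 2.

The maximizer $u$ of (2) is characterized by $u\in\tilde a+\tilde V$, $u>0$ and $w/u\in\tilde V^\perp$. It is therefore the first block of the solution $p^*$ of this target problem. We map the first block of each iterate back to $\mathcal S$.

(1) Let $p^{(0)}$ be given by the output of Algorithm 3.1. Each trial requires at most one linear program. The start and each iteration require, in addition, $O(n)$ linear programs and $O(n\log n)$ Newton steps. Once equations for the two affine spaces are known, each linear program can be set up in $O(n^2)$ operations. Lemma 4.1 gives the totals.

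(2) Take full Newton steps for $\Phi_w$ and apply Lemma 4.2 inductively. Use both blocks if $\mu>0$, and the first block if $\mu=0$.

(3) By (2), $E_l\le2^{-2^l}$, so $l=\lceil\log_2\log_2(1/\varepsilon)\rceil$ suffices. By Lemma 2.1, each linear program costs $O(n^{50})$ operations. $\square$

If accuracy is measured only by the value of $\psi^w$, the weights disappear from the bound.

**Corollary 4.1** *Under the assumptions of Theorem 4.1, and using Lemma 2.1, for $0<\varepsilon\le1/4$ a pair $p\in\mathcal S$ with $\psi^w(p)\ge(1-\varepsilon)\max_{\mathcal S}\psi^w$ can be found in $O(n^{52}\log\log(1/\varepsilon))$ operations.*

**Proof:** Let $v=v(\varepsilon/(2n))$. Let $u$ and $u'$ be the $w$-center and the $v$-center, in the coordinates of the preceding proof. Since $v/u'\in\tilde V^\perp$, we have $\sum_iv_iu_i/u_i'=\sum_iv_i$. Hence

$$\sum_iw_i\ln(u_i/u_i')\le\sum_iw_i(u_i/u_i'-1)\le\sum_i(v_i-w_i)\le\varepsilon/2.$$

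Approximating $u'$ to relative error $\varepsilon/(4n)$ lowers $\ln\psi^w$ by at most another $\varepsilon/2$. For the weights $v$ we have $\Lambda=O(\log\log(1/\varepsilon))$, so Theorem 4.1 gives the bound. $\square$

For locating the center itself, the dependence on the weights cannot be removed. Consider the program

$$\min\{0: x_1+x_2=2,\ x_1-x_3=1,\ x\ge0\}.\tag{19}$$

It has the strictly feasible pair $x=(\frac32,\frac12,\frac12)$, $z=(1,2,1)$. The next proof uses the integral estimate from Newman's lower bound for rational approximation (Ref. 17).

**Theorem 4.2** *Let $\kappa>1$ and $0<\varepsilon<1$. Suppose that a deterministic algorithm uses only the four arithmetic operations, comparisons and real constants. Suppose that for every $w=(1,1,w_3)$ with $1/\kappa\le w_3\le1$, it finds the component $x_3$ of the $w$-center of (19) to relative error $\varepsilon$ in at most $T$ operations. Then*

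$$T\ge\frac{\ln\ln\kappa+\ln\ln(1/\varepsilon)-\ln45}{\ln12}.$$

**Proof:** The primal solutions are $x=(1+u,1-u,u)$ with $0\le u\le1$. The center maximizes $\ln(1-u^2)+w_3\ln u$. It therefore has $u=\sqrt\tau$, where

$$w_3=\frac{2\tau}{1-\tau},\qquad \frac1{2\kappa+1}\le\tau\le\frac13.$$

On these inputs the algorithm is a tree of depth at most $T$, with at most three branches at each node. It has at most $(3^T-1)/2$ internal nodes. The quantity computed or tested at a node is a rational function of $\tau$ whose numerator and denominator have degree at most $2^T$. Delete the zeros and poles of those functions that are not identically zero. At most $6^T$ intervals remain. On each of them the algorithm follows one path and returns one rational function $P(\tau)/Q(\tau)$, with $\deg P,\deg Q\le2^T$.

Let $I$ be the range of $u=\sqrt\tau$ on one such interval, and put $f(u)=P(u^2)-uQ(u^2)$. This polynomial has degree at most $3\cdot2^T$. It is nonzero because its odd part is nonzero. The accuracy assumption gives

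$$|f(u)|\le\frac{\varepsilon}{2-\varepsilon}|f(-u)|\le\varepsilon|f(-u)|\qquad(u\in I).$$

Let $\zeta$ run over the complex roots of $f$, with multiplicity. Then

$$\ln\frac1\varepsilon\int_I\frac{du}u\le\int_I\ln\Big|\frac{f(-u)}{f(u)}\Big|\frac{du}u\le\sum_\zeta\int_0^\infty\ln\frac{u+|\zeta|}{\big|u-|\zeta|\big|}\,\frac{du}u\le3\cdot2^T\cdot\frac{\pi^2}2,$$

because each integral in the sum equals $\pi^2/2$ if $\zeta\ne0$ and vanishes if $\zeta=0$.

Over all intervals, the integrals $\int_Idu/u$ add up to $\frac12\ln\frac{2\kappa+1}3$. By the arithmetic-geometric mean inequality, this is at least $\frac13\ln\kappa$. Therefore

$$\ln\kappa\cdot\ln(1/\varepsilon)\le\tfrac92\pi^2\,12^T\le45\cdot12^T.$$

Taking logarithms completes the proof. $\square$

## 5 Concluding Remarks

We have shown that the weighted center of a strictly feasible linear program can be located without a starting point and without any restriction on the positive weights. The number of auxiliary linear programs and Newton steps does not depend on $A$, $b$ or $c$. The iterates themselves converge Q-quadratically, and the work done before this rate sets in is bounded.

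Example (19) extends to every $n\ge3$ by appending constraints $x_i=1$ with $w_i=1$. Together with Lemma 2.1, Theorems 4.1 and 4.2 therefore determine the worst-case number of operations for each fixed $n\ge3$. For weight ratios up to $\kappa$ and relative error $\varepsilon\le1/4$, it is

$$\Theta\big(\log\log4\kappa+\log\log(1/\varepsilon)\big)$$

as this quantity grows. The lower bound does not cover models in which square roots are taken at unit cost.

Our iterations are much more expensive than those of (Ref. 1), and the operation count does not improve on classical path-following when the data and the weights have short encodings. Most of the exponent of $n$ comes from Lemma 2.1, and any faster subroutine lowers it directly. We do not know whether the number of auxiliary linear programs in Theorem 4.1 can be made independent of the weights.

## References

1. ZHANG, Y., and EL-BAKRY, A. *A Modified Predictor-Corrector Algorithm for Locating Weighted Centers in Linear Programming*, Technical Report TR92-19, Rice University, 1992.
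2. MCLINDEN, L. *An analogue of Moreau's proximation theorem, with application to the nonlinear complementarity problem*, Pacific Journal of Mathematics, Vol. 88, pp. 101-161, 1980.
3. MEGIDDO, N. *Pathways to the optimal set in linear programming*, Progress in Mathematical Programming, pp. 131-158, Springer-Verlag, New York, 1989.
4. GONZAGA, C. C., and TAPIA, R. A. *On the convergence of the Mizuno-Todd-Ye algorithm to the analytic center of the solution set*, SIAM Journal on Optimization, Vol. 7, pp. 47-65, 1997.
5. POTRA, F. A. *Q-superlinear convergence of the iterates in primal-dual interior-point methods*, Mathematical Programming, Vol. 91, pp. 99-115, 2001.
6. FREUND, R. M. *Projective transformations for interior-point algorithms, and a superlinearly convergent algorithm for the w-center problem*, Mathematical Programming, Vol. 58, pp. 385-414, 1993.
7. ATKINSON, D. S., and VAIDYA, P. M. *A scaling technique for finding the weighted analytic center of a polytope*, Mathematical Programming, Vol. 57, pp. 163-192, 1992.
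8. JANSEN, B., ROOS, C., TERLAKY, T., and VIAL, J.-P. *Primal-dual target-following algorithms for linear programming*, Annals of Operations Research, Vol. 62, pp. 197-231, 1996.
9. VAVASIS, S. A., and YE, Y. *A primal-dual interior point method whose running time depends only on the constraint matrix*, Mathematical Programming, Vol. 74, pp. 79-120, 1996.
10. VÉGH, L. A. *A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives*, SIAM Journal on Computing, Vol. 45, pp. 1729-1761, 2016.
11. CUI, B., LI, H., and MIAO, X. *Extending Tardos's Theorem to Separable Convex Quadratic Programming*, arXiv:2610.07465, 2026.
12. OPENAI. Preprint giving a deterministic strongly polynomial algorithm for linear programming, 2026, as reported in Ref. 13.
13. LI, Y., TANG, J., and FANG, C. *Strongly Polynomial Linear Programming in $O(nm^2+m^{50})$ Operations*, arXiv:2612.15390, 2026.
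14. NESTEROV, Y. *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.
15. ALLAMIGEON, X., DADUSH, D., LOHO, G., NATURA, B., and VÉGH, L. A. *Interior point methods are not worse than Simplex*, arXiv:2206.08810, 2022.
16. LAN, G., MONTEIRO, R. D. C., and TSUCHIYA, T. *A polynomial predictor-corrector trust-region algorithm for linear programming*, SIAM Journal on Optimization, Vol. 19, pp. 1918-1946, 2009.
17. NEWMAN, D. J. *Rational approximation to $|x|$*, Michigan Mathematical Journal, Vol. 11, pp. 11-14, 1964.
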